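\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\clon}{\mathsf{CLoN}}
\newcommand{\eclon}{\mathsf{CLoNE}}
\newcommand{\op}{{\bigcirc}}
\newcommand{\ph}{\varphi}
\newcommand{\eq}{\leftrightarrow}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cont}{\mathfrak{c}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{example}[definition]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{When Are One-Variable Rejection Axioms over \textsf{CLoNE} Complete?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study axioms that iterate the negative neighborhood functions of the modal logic $\eclon$. They are arbitrary Boolean constraints on the formulas $\neg up$, where $p$ is a fixed variable and $u$ is a string of modal operators. If only $\Box$ occurs, a non-trivial logic of this kind is either strongly complete or has no frame at all. Four tests tell the cases apart, one each for the empty set, the set of all worlds, a singleton and the complement of a singleton. For finitely many axioms the tests are decidable. The same criterion settles completeness for the classical congruential logics axiomatized by Boolean combinations of $p,\Box p,\Box\Box p,\dots$. With both $\Box$ and $\Diamond$ the dichotomy persists, provided that no negated formula is provable or explosive. Without this proviso, completeness is undecidable, and second-order validity reduces to validity on the frames of one finite set of axioms.
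\end{abstract}

\section*{Introduction}

This paper deals with extensions of $\eclon$, the non-normal modal logic that Vaz Silva and Skurt \cite{VS} built over the system $\clon$ of \cite{BDK}. Their semantics, adapted from \cite{DS}, gives each modal operator one neighborhood function for verification and another for rejection. Since $\clon$ has no falsity conditions, the rejection set of any formula arises from a freely chosen set by repeated application of the negative functions. Iterating these functions is thus all that the language can do with them. It cannot make them act on an intersection, or even on the empty set. A frame, however, has to define them on all sets.

Two of the axioms in \cite{VS} concern the negative functions alone, namely $\mathsf{T}^-$ and $\mathsf{D}^-$, with instances $\neg\Box p\to\neg p$ and $\neg\Box p\to\neg\Diamond p$. Neither involves iteration, and the general completeness theorem of that paper takes canonicity as a hypothesis. So we ask:
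\begin{quote}
Which Boolean constraints on $\neg p,\ \neg\Box p,\ \neg\Box\Box p,\dots$ yield complete logics, and what changes when $\Diamond$ is allowed as well?
\end{quote}

We answer the first part in full. The constraints define a set of infinite binary sequences. A non-trivial logic is complete iff it is strongly complete, iff it has at least one frame, iff this set passes four combinatorial tests (Theorem \ref{t-mono}). No test is redundant, and for finitely many axioms all are decidable (Theorem \ref{t-dec}). For the corresponding extensions of the classical logic $\mathsf{E}$, two of the tests characterize consistency, and a consistent logic is complete iff all four are passed (Theorem \ref{t-classical}). With two operators, one frame still guarantees strong completeness if no negated formula is provable or explosive (Theorem \ref{t-one}). In general, however, completeness is then undecidable, and the logic of the frames can be as hard as second-order logic (Theorems \ref{t-undec} and \ref{t-sol}).

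Earlier work bears on these results from several sides. First, classical logics with non-iterative axioms are neighborhood complete by a theorem of Lewis \cite{Lewis}, and even strongly complete \cite{Sur97,FS}. Surendonk \cite{Sur01} also treats iterative axioms in which no variable is in Boolean combination with a modal formula, assuming the finite model property. Our axioms have such combinations at any depth, and some of our complete logics have no finite frames. Second, classical neighborhood incompleteness goes back to Gerson \cite{Gerson}. A consistent congruential logic may lack one-world frames \cite{Hum}, or any frames (see \cite{Fritz,GK}), and Ding and Holliday \cite{DH} obtain incompleteness from a conflict with atoms. The last idea reappears in our singleton test. What we add is a proof that, for a whole class of iterative axioms, there are exactly four obstructions. Third, we borrow the notion of a trace from the theory of cellular automata. Cervelle, Formenti and Guillon \cite{CFG} ask which subshifts are traces of such automata, and their necessary condition T0 amounts to having a one-world frame. Neighborhood functions need not be continuous or commute with translations, so both the answer and the construction differ here.

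Section \ref{s-prelim} fixes the logics. Section \ref{s-general} shows how to get from one frame to completeness. Section \ref{s-ext} treats monomodal, classical and multimodal extensions, and Sections \ref{s-phil} and \ref{s-final} comment on the results. Two longer proofs are in the appendix. We work in ZFC and write $\cont$ for $2^{\aleph_0}$.

\section{\textsf{CLoNE} and rejection clauses}\label{s-prelim}

Formulas are built from denumerably many variables by $\neg,\wedge,\vee,\to,\Box,\Diamond$. The symbol $\op$ stands for either modal operator. We use $\eclon$ in the version of \cite[Section 3]{VS}. Thus $L=\eclon+\Gamma$ is the least set that contains all substitution instances of $\Gamma$ and of the axioms of positive classical logic, and is closed under modus ponens and
\[
(\mathsf{Ext})\ \ \ph\eq\psi\,/\,\op\ph\eq\op\psi,\qquad
(\neg\mathsf{Ext})\ \ \neg\ph\eq\neg\psi\,/\,\neg\op\ph\eq\neg\op\psi .
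\]
We write $\Delta\vdash_L\ph$ if modus ponens leads from $L\cup\Delta$ to $\ph$. The logic is \emph{trivial} if it contains every formula.

We identify a neighborhood function $N:W\to\Pow\Pow W$ with the operation $A\mapsto\{w:A\in N(w)\}$ on $\Pow W$, and write $\overline A$ for $W\setminus A$.

\begin{definition}
A \emph{frame} is a non-empty set $W$ with four operations $\Box^+,\Diamond^+,\Box^-,\Diamond^-$ on $\Pow W$. A \emph{model} over it assigns to each formula a verification set $[\ph]^+$ and a rejection set $[\ph]^-$, such that $[\cdot]^+$ treats $\wedge,\vee,\to$ classically and
\[
[\neg\ph]^+=[\ph]^-,\qquad [\op\ph]^+=\op^+[\ph]^+,\qquad [\op\ph]^-=\op^-[\ph]^-.
\]
A formula \emph{holds} in the model if its verification set is $W$. It is \emph{valid} on a frame if it holds in all models over it. An \emph{$L$-frame} validates all of $L$.
\end{definition}

The verification sets of variables can be chosen freely, and so can the rejection sets of all formulas that do not begin with a modal operator. The three rules preserve holding in a model. So if all instances of $\Gamma$ hold in a model, then all of $L$ does.

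We call $L$ \emph{complete} if it contains every formula valid on all $L$-frames. It is \emph{strongly complete} for a class of $L$-frames if, whenever $\Delta\nvdash_L\ph$, some world of a model over a frame in the class verifies $\Delta$ but not $\ph$. The trivial logic is complete. A non-trivial logic without frames is not.

\begin{definition}
Let $M$ be the set of words over $\{\Box,\Diamond\}$, including the empty word $\varepsilon$. A \emph{rejection clause} is a formula
\[
(\neg u_1p\wedge\dots\wedge\neg u_mp)\to(\neg v_1p\vee\dots\vee\neg v_np)\qquad(u_i,v_j\in M).
\]
If $m=0$ the antecedent is omitted. If $n=0$ the consequent is a second variable $q$, so that the clause makes its antecedent explosive. The clause is \emph{monomodal} if $\Diamond$ does not occur in it.
\end{definition}

\begin{remark}
The variable $q$ only stands in for the falsum that $\clon$ lacks. By conjunctive normal form, every Boolean constraint on finitely many formulas $\neg up$ is expressed by finitely many rejection clauses.
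\end{remark}

Except in Section \ref{s-classical}, $\Gamma$ is from now on a set of rejection clauses, possibly infinite, and $L=\eclon+\Gamma$.

\section{From one frame to completeness}\label{s-general}

\subsection{Traces and systems}

A \emph{trace} is a map $x:M\to\{0,1\}$. It \emph{satisfies} the clause above if some $x(u_i)$ is $0$ or some $x(v_j)$ is $1$. Its \emph{shifts} are the traces $\sigma_vx:u\mapsto x(uv)$. A set of traces is \emph{invariant} if it is closed under shifts. Let $X_\Gamma$ be the invariant set of traces all of whose shifts satisfy $\Gamma$.

\begin{definition}
A \emph{system} on a non-empty set $W$ is a non-empty family $\A\subseteq\Pow W$ with a map $\op:\A\to\A$ for each modal operator. Words act on $\A$ by composition. The \emph{trace of $A\in\A$ at $w$} sends $u$ to $1$ iff $w\in uA$. For invariant $X$, an \emph{$X$-system} is a system all of whose traces lie in $X$. A system is \emph{total} if $\A=\Pow W$, and \emph{countable} if both $W$ and $\A$ are countable.
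\end{definition}

The shift by $v$ of a trace of $A$ is a trace of $vA$. Hence a system is an $X_\Gamma$-system as soon as all its traces satisfy $\Gamma$. Two disjoint $X$-systems on the same set together form an $X$-system.

Given a system on $C$ and a surjection $g:W\to C$, its \emph{pullback} consists of the sets $g^{-1}A$, with $\op g^{-1}A=g^{-1}\op A$. It has the same traces. We say that an $X$-system \emph{lifts} if some pullback of it to a countable set extends to a total $X$-system.

\begin{definition}
For a set $Y$ of traces, put $u\equiv_Yv$ if $y(u)=y(v)$ for all $y\in Y$. The set $Y$ is \emph{extensional} if $u\equiv_Yv$ implies $\op u\equiv_Y\op v$ for each operator $\op$. A word $u$ is \emph{constant on $Y$} if $y(u)$ does not depend on $y\in Y$.
\end{definition}

Unions of extensional sets are extensional. The traces of one member $A$ of a system form an extensional set, since for them $u\equiv v$ just means $uA=vA$. Conversely, let $X$ be invariant, let $Y\subseteq X$ be extensional, and let $f:W\to Y$ be onto. Put
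\[
f_u=\{w\in W:f(w)(u)=1\},\qquad \op f_u=f_{\op u}.
\]
This is well defined, because $f_u=f_v$ iff $u\equiv_Yv$. The trace of $f_v$ at $w$ is $\sigma_vf(w)$. We obtain an $X$-system, which we call the system \emph{induced by $f$}.

Every set $Y$ of traces has a countable \emph{dense} subset, that is, one that realizes the same patterns on each finite set of words. Passing to it changes neither $\equiv_Y$ nor the constant words.

Now suppose that $L$ is non-trivial. A \emph{prime theory} is a proper subset of the formulas that is closed under $\vdash_L$ and contains a disjunct of each of its disjunctions. Membership in a prime theory treats $\wedge,\vee,\to$ classically. If $\Delta\nvdash_L\ph$, then some prime theory includes $\Delta$ and omits $\ph$, by the usual Extension Lemma \cite{VS}.

Call a countable set $C$ of prime theories \emph{adequate} if each formula outside $L$ is omitted by some member of $C$. Every prime theory belongs to an adequate set. Fix an adequate $C$ and put $|\ph|=\{\Delta\in C:\ph\in\Delta\}$. Then $|\ph|=|\psi|$ iff $\ph\eq\psi\in L$. By $(\neg\mathsf{Ext})$, the sets $|\neg\ph|$ form a system with $\op|\neg\ph|=|\neg\op\ph|$, the \emph{canonical system} on $C$. It is an $X_\Gamma$-system: to check a clause on the trace of $|\neg\ph|$ at $\Delta$, substitute $\ph$ for $p$ and a formula outside $\Delta$ for $q$.

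\begin{lemma}\label{l-basic}\leavevmode
\begin{enumerate}
\item A frame is an $L$-frame iff $\Box^-,\Diamond^-$ make $\Pow W$ an $X_\Gamma$-system.
\item For every $X_\Gamma$-system $\A$ there is a model in which $L$ holds, all rejection sets belong to $\A$, and $[q]^+=\varnothing$. Hence $L$ is non-trivial iff an $X_\Gamma$-system exists.
\item If $L$ is non-trivial and all its canonical systems lift, then $L$ is strongly complete for its countable frames.
\end{enumerate}
\end{lemma}

\begin{proof}
An instance of a clause with $\ph$ in place of $p$ holds in a model if all traces of $[\ph]^-$ satisfy the clause. Conversely, a trace of $A$ that violates the clause gives a countermodel with $[p]^-=A$ and $[q]^+=\varnothing$. This proves 1.

For 2, extend the maps of $\A$ arbitrarily to operations $\op^-$ on $\Pow W$, and take any operations $\op^+$. Choose all free rejection sets in $\A$ and put $[q]^+=\varnothing$. Then all instances of $\Gamma$ hold, and $q$ does not. The remaining direction is given by the canonical system.

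For 3, let $g:W\to C$ and a total $X_\Gamma$-system on $W$ witness the lifting. Use this system for the negative operations. Put $\op^+g^{-1}|\ph|=g^{-1}|\op\ph|$, which is well defined by $(\mathsf{Ext})$, and define $\op^+$ arbitrarily elsewhere. By 1 this is an $L$-frame. Setting $[\ph]^+=g^{-1}|\ph|$ and $[\ph]^-=g^{-1}|\neg\ph|$ gives a model over it in which $w$ verifies exactly the formulas in $g(w)$. So every prime theory is realized over a countable $L$-frame.
\end{proof}

\subsection{Extending systems}

The difficulty in making a system total is that a new orbit may run into a set whose successors are already fixed. The next lemma lets us avoid such collisions.

\begin{lemma}[Fresh copies]\label{l-fresh}
Let $B$ be countably infinite, $Y$ countable and non-empty, and $\mathcal S$ a countable family of non-empty proper subsets of $Y$. Let $\mathcal F\subseteq\Pow B$ have fewer than $\cont$ members. Then there is a surjection $f:B\to Y$ with infinite fibers such that $f^{-1}S\notin\mathcal F$ for all $S\in\mathcal S$.
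\end{lemma}

\begin{proof}
Identify $B$ with $\N\times Y\times Y$. For $I\subseteq\N$ let $f^I(i,y,z)$ be $y$ if $i\in I$, and $z$ otherwise. Every $f^I$ is onto and has infinite fibers. If $y\in S$ and $z\notin S$, then $(i,y,z)\in(f^I)^{-1}S$ iff $i\in I$. So $I\mapsto(f^I)^{-1}S$ is injective for each $S\in\mathcal S$. Hence at most $|\mathcal F|\cdot\aleph_0<\cont$ choices of $I$ are excluded.
\end{proof}

A \emph{moiety} is an infinite subset of $W$ with infinite complement. We call a set of traces \emph{good} if it is non-empty, invariant and extensional, and no word is constant on it.

\begin{lemma}[Filling]\label{l-fill}
Let $X$ be good, and let $\A$ be an $X$-system with fewer than $\cont$ members on a countably infinite set $W$.
\begin{enumerate}
\item For every moiety $A$, the system $\A$ can be extended by countably many sets to an $X$-system containing $A$.
\item If $\A$ contains all finite and all cofinite sets, it extends to a total $X$-system.
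\end{enumerate}
\end{lemma}

\begin{proof}
For 1, assume $A\notin\A$. Let $Y$ be a countable dense subset of $X$ and put $Y_a=\{y\in Y:y(\varepsilon)=a\}$. Both $Y_0$ and $Y_1$ are non-empty. Two applications of Lemma \ref{l-fresh} give a map $f:W\to Y$ with the following properties:
\begin{itemize}
\item $f$ maps $A$ onto $Y_1$, and if $u$ is not constant on $Y_1$, then $f_u\cap A\neq B\cap A$ for all $B\in\A$;
\item the same holds with $\overline A$ and $Y_0$ in place of $A$ and $Y_1$.
\end{itemize}
The system induced by $f$ contains $f_\varepsilon=A$. It suffices to show that it is disjoint from $\A$.

If $u$ is non-constant on $Y_0$ or on $Y_1$, then $f_u\notin\A$ by construction. Otherwise $u$ is constant on both, with different values since $X$ is good. So $f_u$ is $A$ or $\overline A$. In the second case, density gives $x(u)\neq x(\varepsilon)$ for all $x\in X$. Then $u$ acts on $\A$ as complementation, and $A\notin\A$ implies $\overline A\notin\A$.

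For 2, enumerate the moieties in order type $\cont$ and apply 1 to each in turn, taking unions at limit stages. At stage $\xi<\cont$ the system has at most $|\A|+|\xi|\cdot\aleph_0<\cont$ members.
\end{proof}

\subsection{Completeness}

Say that $L$ \emph{decides a negation} if some formula $\neg\ph$ belongs to $L$ or is explosive, in the sense that $\neg\ph\to\psi\in L$ for all $\psi$.

\begin{theorem}[One frame suffices]\label{t-one}
Let $\Gamma$ be a set of rejection clauses such that $L=\eclon+\Gamma$ decides no negation. If there is an $L$-frame, then $L$ is strongly complete for its countable frames.
\end{theorem}

\begin{proof}
Let $\mathcal C$ be the canonical system on an adequate set $C$. By the hypothesis, its members are non-empty proper subsets of $C$. Let $X\subseteq X_\Gamma$ be the set of all traces that occur in some $X_\Gamma$-system, so that $X$-systems and $X_\Gamma$-systems coincide. The set $X$ is invariant and is a union of extensional sets. No word $u$ is constant on it, since $\varnothing\neq|\neg up|\neq C$. So $X$ is good.

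The given frame provides a total $X$-system on a set $V$. We may assume that $V$ is infinite, by passing to $V\times\N$ and operating on each copy of $V$ separately. For countable $U\subseteq V$, let $\mathcal B(U)$ be the countable family of all sets $uF$ and $u(V\setminus F)$ with $u\in M$ and $F\subseteq U$ finite. Choose countably infinite sets $U_0\subseteq U_1\subseteq\cdots$ such that $U_{i+1}$ meets the symmetric difference of any two distinct members of $\mathcal B(U_i)$. Put $W=\bigcup_iU_i$.

The map $B\mapsto B\cap W$ is injective on $\mathcal B(W)$. Hence $\op(B\cap W)=(\op B)\cap W$ defines a countable $X$-system $\A$ on $W$. It contains all finite and cofinite subsets of $W$.

By Lemma \ref{l-fresh} there is a surjection $g:W\to C$ such that the pullback of $\mathcal C$ is disjoint from $\A$. The union of these two systems extends to a total $X$-system by Lemma \ref{l-fill}. So $\mathcal C$ lifts, and Lemma \ref{l-basic} applies.
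\end{proof}

\section{Extensions by rejection clauses}\label{s-ext}

\subsection{Monomodal Extensions}\label{s-mono}

Here and in Section \ref{s-classical} we use the notions and the Lemmas \ref{l-fresh} and \ref{l-fill} of the previous section with $\Box$ as the only operator. Identifying $\Box^n$ with the \emph{position} $n$, traces become sequences $x_0x_1x_2\cdots$, and shifts become powers of the left shift $\sigma$. For monomodal $\Gamma$, an $X_\Gamma$-system in this sense becomes one in the earlier sense under any choice of the map $\Diamond$.

Two facts are special to this case. If $Y$ is extensional, so is $\sigma^kY$, because $i\equiv_{\sigma^kY}j$ iff $i+k\equiv_Yj+k$. And every invariant set is extensional, because an equation $x_i=x_j$ that holds throughout the set can be applied to $\sigma x$.

\begin{definition}
Let $a,k\in\{0,1\}$. A set $X$ of sequences \emph{passes the test $T(a,k)$} if it has a non-empty extensional subset in which exactly $k$ members begin with $a$.
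\end{definition}

Put $0_W=\varnothing$ and $1_W=W$. A system is \emph{bounded} if it contains both sets.

\begin{lemma}\label{l-const}
Let $X$ be invariant and $c\in\{0,1\}$.
\begin{enumerate}
\item If $x_n=c$ for all $x\in X$, then $\sigma^nx=c^\omega$ for all $x\in X$. If moreover some member of $X$ begins with $1-c$, then $0c^\omega,1c^\omega\in X$.
\item If $0c^\omega,1c^\omega\in X$, then every $X$-system that contains $c_W$ and has $\Box c_W=c_W$ extends to a total $X$-system.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim in 1 follows from invariance. For the second, shift the given member to its last occurrence of $1-c$, and then once more. For 2, send every set outside the system to $c_W$.
\end{proof}

The following lemma is the core of the criterion.

\begin{lemma}\label{l-bounded}
Let $X$ be an invariant set of sequences.
\begin{enumerate}
\item If $X$ passes $T(0,0)$ and $T(1,0)$, there is a countable bounded $X$-system.
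\item If $X$ passes all four tests, every countable bounded $X$-system lifts.
\end{enumerate}
\end{lemma}

\begin{proof}
The proof is given in the appendix.
\end{proof}

\begin{theorem}[Four tests]\label{t-mono}
Let $\Gamma$ be a set of monomodal rejection clauses. Then $L=\eclon+\Gamma$ is non-trivial iff $X_\Gamma\neq\varnothing$. In that case the following are equivalent:
\begin{enumerate}
\item $L$ is strongly complete for its countable frames;
\item $L$ is complete;
\item there is an $L$-frame;
\item $X_\Gamma$ passes all four tests.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $X=X_\Gamma$. If $X\neq\varnothing$, the identity map on $X$ induces an $X$-system $\A$. If $X=\varnothing$, there is no $X$-system. So the first claim follows from Lemma \ref{l-basic}.

For non-trivial $L$, the implications $1\Rightarrow2\Rightarrow3$ are immediate. For $3\Rightarrow4$, take a world $w$ of an $L$-frame. The traces under $\Box^-$ of the sets
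\[
\varnothing,\qquad W,\qquad\{w\},\qquad W\setminus\{w\}
\]
witness $T(1,0)$, $T(0,0)$, $T(1,1)$ and $T(0,1)$, respectively. For $4\Rightarrow3$, Lemma \ref{l-bounded} gives a total $X$-system, and hence an $L$-frame.

It remains to prove $3\Rightarrow1$. Suppose first that no position is constant on $X$. Then all members of $\A$ are non-empty and proper. In the model of Lemma \ref{l-basic}(2), no formula $\neg\ph$ or $\neg\ph\to q$ holds. So $L$ decides no negation, and Theorem \ref{t-one} applies.

Now suppose that $x_n=c$ throughout $X$. Since there is a frame, some member of $X$ begins with $1-c$. By Lemma \ref{l-const}(1), we have $0c^\omega,1c^\omega\in X$, and $\Box^nA=\Box^{n+1}A=c_C$ for every $A$ in the canonical system on $C$. By Lemma \ref{l-const}(2), the map $\Box$ extends to a total $X$-system on $C$. Extending $\Diamond$ arbitrarily, we see that the canonical system lifts.
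\end{proof}

\begin{theorem}[Decidability]\label{t-dec}
Given a finite set $\Gamma$ of monomodal rejection clauses, it is decidable which tests $X_\Gamma$ passes, and whether $\eclon+\Gamma$ is complete.
\end{theorem}

\begin{proof}
The set $X=X_\Gamma$ is definable in the monadic second-order theory of $(\N,<)$, which is decidable \cite{Buchi}. In particular, emptiness of $X$ is decidable. By Theorem \ref{t-mono} it suffices to show that failing and passing $T(a,k)$ are both semi-decidable.

Consider the first-order theory in unary predicates $P_0,P_1,\dots$ which says that
\begin{itemize}
\item for each element, all shifts of its sequence of truth values satisfy $\Gamma$;
\item if $P_i$ and $P_j$ are coextensive, then so are $P_{i+1}$ and $P_{j+1}$;
\item exactly $k$ elements give $P_0$ the value $a$.
\end{itemize}
Its axioms can be listed effectively, and it has a model iff $X$ passes $T(a,k)$. So failure is semi-decidable.

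A witness $Y$ for $T(a,k)$ is of one of two kinds. If $i\equiv_Yj$ for some $i<j$, then $\sigma^iy=\sigma^jy$ for all $y\in Y$. So $Y$ is a finite set of ultimately periodic sequences, and such witnesses can be found by exhaustive search. Otherwise $\equiv_Y$ is the identity, and $Y$ remains a witness when all members of $X$ beginning with $1-a$ are added. Let $S(i,j)$ abbreviate $\exists y\in X\,(y_0\neq a\wedge y_i\neq y_j)$. A witness of the second kind exists iff
\begin{align*}
&\forall i<j\ S(i,j)&&\text{for }k=0,\\
&\exists x\in X\,\bigl(x_0=a\wedge\forall i<j\,(x_i\neq x_j\vee S(i,j))\bigr)&&\text{for }k=1.
\end{align*}
These are monadic second-order sentences about $(\N,<)$. So passing is semi-decidable as well.
\end{proof}

\subsection{Classical Extensions}\label{s-classical}

Let $\mathsf E$ be classical propositional logic with an operator $\Box$ and the rule $(\mathsf{Ext})$. Its neighborhood frames are non-empty sets $W$ with one operation on $\Pow W$. Let $\Gamma$ now be a set of classical Boolean combinations of $p,\Box p,\Box\Box p,\dots$. Define $X_\Gamma$ as before, reading $x_n$ as the truth value of $\Box^np$. The frames of $\mathsf E+\Gamma$ are exactly the total $X_\Gamma$-systems.

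\begin{theorem}\label{t-classical}
For such $\Gamma$, the logic $\mathsf E+\Gamma$ is consistent iff $X_\Gamma$ passes $T(0,0)$ and $T(1,0)$. If $X_\Gamma$ passes all four tests, the logic is strongly complete for its countable neighborhood frames. Otherwise it has no neighborhood frame.
\end{theorem}

\begin{proof}
Write $X=X_\Gamma$. Suppose that the logic is consistent. Let $C$ be any countable set of maximal consistent sets such that each non-theorem is omitted by one of them. The sets $|\ph|$, with $\Box|\ph|=|\Box\ph|$, form a countable bounded $X$-system. The traces of $C$ and $\varnothing$ witness $T(0,0)$ and $T(1,0)$.

If all four tests are passed, this system lifts along some $g$ by Lemma \ref{l-bounded}. On the resulting frame, interpret each variable $p$ by $g^{-1}|p|$. Then every $\ph$ has truth set $g^{-1}|\ph|$. Since $C$ may contain any given maximal consistent set, strong completeness follows. If some test fails, there is no frame, as in Theorem \ref{t-mono}.

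It remains to derive consistency from $T(0,0)$ and $T(1,0)$. If some position is constant on $X$, Lemma \ref{l-const}(1) gives $0c^\omega,1c^\omega\in X$ for some $c$. The constant operation with value $c_W$ is then a frame.

Otherwise $X$ is good. Consider a derivation from tautologies and instances of $\Gamma$, and list its finitely many subformulas by increasing length. Start from a countable bounded $X$-system, interpret all variables by $\varnothing$, and compute the truth sets of the listed formulas in order. Whenever a truth set lies outside the current system, it is non-empty and proper. We then pull everything back from $W$ to $W\times\N$, where this set becomes a moiety, and adjoin it by Lemma \ref{l-fill}(1). At the end, extend $\Box$ arbitrarily to all sets. All listed formulas have their truth sets in an $X$-system, so the instances of $\Gamma$ used in the derivation hold in this model. Hence so does its last line, which therefore is not $\bot$.
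\end{proof}

In the next examples we give a constraint on the first few positions. It can be read as a finite set of axioms over $\eclon$ or as a single axiom over $\mathsf E$.

\begin{example}\label{e-one}
Require that exactly one of $x_0,x_1,x_2$ be $1$. Over $\eclon$ this amounts to
\[
\neg p\vee\neg\Box p\vee\neg\Box\Box p,\qquad(\neg p\wedge\neg\Box p)\to q,\qquad(\neg p\wedge\neg\Box\Box p)\to q.
\]
Then $X$ consists of the three shifts of $(100)^\omega$. Any two of them form an extensional set, but no single one does. So $X$ fails $T(0,0)$ and passes the other tests. The extension of $\eclon$ is non-trivial and has no frame, while the extension of $\mathsf E$ is inconsistent.
\end{example}

\begin{example}\label{e-three}
Require that none or exactly three of $x_0,x_1,x_2,x_3$ be $1$. Then $X$ consists of $0^\omega$ and the four shifts of $(1110)^\omega$. The set $\{0^\omega\}$, the set of the three sequences beginning with $1$, and their union witness $T(1,0)$, $T(0,0)$ and $T(0,1)$.

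Suppose that $Y$ witnesses $T(1,1)$, and let $x$ be its member beginning with $1$. All other members are among $0^\omega$ and $(0111)^\omega$, which do not distinguish the positions $1,2,3$. Two of these positions also agree on $x$. By extensionality, $x$ ultimately has period at most $2$, which is false. So both logics are non-trivial and neither has a frame.
\end{example}

\begin{example}
Require that $x_0\cdots x_6$ be a factor of $(111000)^\omega$, so that $X$ consists of the six shifts of this sequence. The three shifts beginning with $0$ distinguish all positions modulo $6$, and so do the three beginning with $1$. Hence every subset of $X$ that includes one of these triples is extensional. All four tests are passed, and both logics are strongly complete. Yet they have no finite frame, since all orbits in $\Pow W$ have exactly six members and $6$ divides no power of $2$.
\end{example}

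\begin{remark}
Examples \ref{e-one} and \ref{e-three}, together with their images under the exchange of $0$ and $1$, show that no test follows from the other three.
\end{remark}

\subsection{Multimodal Extensions}

With two operators, neither the decision procedure nor the unconditional dichotomy survives. We rely on a theorem of Sierpi\'nski, with the proof given by Banach \cite{Banach}.

\begin{lemma}\label{l-banach}
For any maps $h_1,h_2,\dots$ from an infinite set $S$ to itself, there are maps $\Box,\Diamond:S\to S$ with $h_n=\Diamond\Diamond\Box^n\Diamond\Box$ for all $n\geq1$.
\end{lemma}

\begin{proof}
Partition $S$ into $S_0,S_1,\dots$ and $S_0$ into $T_1,T_2,\dots$, all of size $|S|$. Let $\Box$ map each $S_i$ bijectively onto $S_{i+1}$. For $n\geq1$, let $\Diamond$ map $S_n$ bijectively onto $T_n$. Then $b_n=\Diamond\Box^n\Diamond\Box$ is a bijection from $S$ onto $T_n$. Define $\Diamond$ on $T_n$ as $h_nb_n^{-1}$.
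\end{proof}

We may therefore use any finite list of letters as abbreviations for distinct words $\Diamond\Diamond\Box^n\Diamond\Box$, and interpret them at will on any infinite family of sets. An equation between Boolean combinations of sets $uA$, required for all $A$, is expressed by finitely many rejection clauses.

\begin{theorem}\label{t-undec}
It is undecidable, given a finite set $\Gamma$ of rejection clauses, whether $\eclon+\Gamma$ is complete.
\end{theorem}

\begin{proof}
Fix a finitely presented monoid $H$ with unsolvable word problem \cite{Post}. As letters take its generators and three more, $k,e,z$. For words $s,t$ over the generators, let $\Gamma_{s,t}$ say that for all $A$:
\begin{itemize}
\item $uA=vA$ for each defining relation $u=v$ of $H$;
\item each world lies in exactly one of $A$, $kA$, $kkA$;
\item $eszA=\overline{etzA}$.
\end{itemize}
By Example \ref{e-one}, the second condition has no frame. If $s=t$ in $H$, no system satisfies the first and third conditions. The logic is then trivial by Lemma \ref{l-basic}, and so complete.

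Suppose that $s\neq t$ in $H$. The set $X$ of Example \ref{e-one} is good. Start from the system induced by the projection $X\times\N\to X$ and apply Lemma \ref{l-fill}(1) countably many times. We get a countably infinite $X$-system $\A$ containing some set $B$ and its complement. Interpret $k$ by its operation. Identify $\A$ with $H\times\N$, and let the generators act by left multiplication on the first coordinate. Let $z$ be constant with value $(1_H,0)$. Let $e$ send $(s,0)$ to $B$ and everything else to $\overline B$. All three conditions hold. By Lemmas \ref{l-banach} and \ref{l-basic} the logic is non-trivial, and so incomplete.
\end{proof}

For the last result we use Thomason's theorem \cite{Thomason}. It provides a formula $\delta$ of the classical monomodal language and a computable map $\theta\mapsto\theta^*$, from monadic second-order sentences with one binary predicate to formulas of that language, such that $\theta$ is valid iff every Kripke frame validating $\delta$ validates $\theta^*$.

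\begin{theorem}\label{t-sol}
There is a finite set $\Gamma$ of rejection clauses such that validity of monadic second-order sentences with one binary predicate is many-one reducible to validity on the frames of $\eclon+\Gamma$. In particular, this logic has frames, the formulas valid on them are not recursively enumerable, and the logic is incomplete.
\end{theorem}

\begin{proof}
The proof is given in the appendix.
\end{proof}

\begin{remark}
So the hypothesis on negations in Theorem \ref{t-one} cannot be dropped. Nor can the restriction to one variable, even with a single operator. The frames of $\neg p\vee(\neg\Box q\to r)$ are those in which $\Box^-$ is constantly empty, and they validate $\neg\Box q\to r$. This formula is not derivable, as shown by a model in which all rejection sets are $W$ and $[r]^+=\varnothing$.
\end{remark}

\section{Philosophical remarks}\label{s-phil}

The rule $(\neg\mathsf{Ext})$ says that where $\Box\ph$ is rejected depends only on where $\ph$ is rejected. Frames make the further assumption that every set of worlds is a possible rejection set. Theorem \ref{t-mono} shows what this assumption costs for monomodal rejection clauses. It either adds no theorems or leads to triviality, and a conflict always shows up at one of four kinds of proposition: those rejected nowhere, everywhere, at just one world, or at all worlds but one.

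Classical logic can name the first two kinds by $\bot$ and $\top$. This is why it turns the corresponding conflicts into inconsistencies, whereas $\eclon$ does not notice them. Neither logic notices the other two. Accepting the principle of Example \ref{e-three} over $\mathsf E$ commits one to denying that any proposition singles out one world, a commitment of the kind discussed in \cite{DH}.

For the deontic systems that motivate \cite{VS}, the results also have a practical use. To prove that a set of monomodal rejection clauses for obligation is complete, it is enough to exhibit one frame, however small or unintended.

\section{Final remarks}\label{s-final}

We have determined which sets of monomodal rejection clauses are complete over $\eclon$, obtained the same classification for their counterparts over $\mathsf E$, and shown which parts of the picture survive with two operators. The frames we construct depend on a well-ordering of the continuum, and we have not determined which of the logics have finite frames. We have also not treated the extensions over $\mathsf{CLuN}$ and $\mathsf{CLaN}$. There, excluded middle and explosion tie the negative functions to the positive ones, so that the two can no longer be constructed separately.

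\appendix
\section*{Technical Appendix}

\subsection*{Proof of Lemma \ref{l-bounded}}

\begin{proof}
For $a\in\{0,1\}$, let $D_a$ be the union of all extensional subsets of $X$ whose members all begin with $a$. It is the largest such subset, and it is non-empty by $T(1-a,0)$. In a bounded $X$-system, the traces of $a_W$ lie in $D_a$.

\medskip\noindent\emph{Part 1.}
Take countable dense sets $Y_a\subseteq D_a$ and put $W=Y_0\times Y_1$. The two projections induce $X$-systems $\A_0\ni\varnothing$ and $\A_1\ni W$. A common member has both the forms $S\times Y_1$ and $Y_0\times S'$, so it is $\varnothing$ or $W$. If there is one, then $\A_0$ or $\A_1$ is already bounded. Otherwise $\A_0\cup\A_1$ is a bounded $X$-system.

\medskip\noindent\emph{Part 2.}
Call $c$ a \emph{sink} if $0c^\omega,1c^\omega\in X$ and $\Box c_W=c_W$ in every bounded $X$-system. An \emph{$a$-seed} is an extensional subset of $X$ in which exactly one member begins with $a$, and on which no position is constant.

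\medskip\noindent\emph{Claim. For each $a$, there is a sink or an $a$-seed.}

By symmetry we may assume $a=1$.

\smallskip
\emph{Case 1: $D_0=\{0^\omega\}$.} Let $S$ witness $T(1,1)$, and let $x$ be its member beginning with $1$. Since unions of extensional sets are extensional, we may assume $0^\omega\in S$. If $S$ is not a seed, some position $n$ is constant on $S$, necessarily with value $0$. As $\sigma^nS$ is extensional, it is included in $D_0$. Thus $\sigma^nx=0^\omega$, and some shift of $x$ is $10^\omega$. Moreover, $D_0=\{0^\omega\}$ forces $\Box\varnothing=\varnothing$ in every bounded $X$-system. So $0$ is a sink.

\smallskip
\emph{Case 2: some member of $D_0$ contains a $1$.} Put $Z=\bigcup_{k\geq0}\sigma^kD_0$. This set is invariant and has a member beginning with $1$. By extensionality, $i\equiv_{D_0}j$ implies $i+k\equiv_{D_0}j+k$ for all $k$, and hence $i\equiv_Zj$. So all sets between $D_0$ and $Z$ have the same relation $\equiv$, and all are extensional. In particular, every member of $Z$ that begins with $0$ lies in $D_0$.

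Consider $D_0\cup\{x\}$ for $x\in Z$ with $x_0=1$. A position $n$ that is constantly $0$ on $D_0$ satisfies $n\equiv0$, so $x_n=1$. If no position is constantly $1$ on $D_0$, we therefore have a seed.

Otherwise let $m$ be constantly $1$ on $D_0$. Every other such position is equivalent to $m$. So we have a seed if $x$ can be chosen with $x_m=0$. If it cannot, then $z_m=1$ for all $z\in Z$, whether $z$ begins with $1$ or with $0$. Lemma \ref{l-const}(1), applied to $Z$, gives $01^\omega,1^\omega\in X$ and $\sigma^mD_0=\{1^\omega\}$. In every bounded $X$-system we then have $\Box^m\varnothing=\Box^{m+1}\varnothing=W$, and so $\Box W=W$. Hence $1$ is a sink. This proves the claim.

\medskip
Now let a countable bounded $X$-system on $C$ be given. If there is a sink, the system lifts by Lemma \ref{l-const}(2). So assume that there are a $0$-seed and a $1$-seed. Then no position is constant on $X$, and $X$ is good. Write an $a$-seed as $Y\cup\{x\}$, where $x_0=a$ and the members of $Y$ begin with $1-a$. The set $Y$ is non-empty. Passing to a dense subset, we may assume that it is countable.

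Pull the system back to $W=C\times\N$. Apart from $\varnothing$ and $W$, its members are now moieties. Enumerate the non-empty finite sets $F\subseteq W$ in order type $\omega$. At the step for $F$ we shall add $F$, $\overline F$ and countably many moieties, and nothing else. So before this step the current system $\A$ is countable and contains neither $F$ nor $\overline F$.

Given a seed $Y\cup\{x\}$, let $f$ take the value $x$ on $F$. By Lemma \ref{l-fresh}, let it map $\overline F$ onto $Y$, with infinite fibers, so that $f_n\setminus F\neq B\setminus F$ whenever $B\in\A$ and $n$ is not constant on $Y$. For such $n$, the set $f_n$ is a moiety outside $\A$. If $n$ is constant on $Y$, then $x_n$ has the opposite value, and $f_n$ is $F$ or $\overline F$. Thus the system induced by $f$ is disjoint from $\A$ and can be added to it.

With the $1$-seed we have $f_0=F$, and with the $0$-seed we have $f_0=\overline F$. Whether both $F$ and $\overline F$ occur among the $f_n$ depends only on the seed. If this happens for one of the seeds, we use that seed alone. Otherwise we use first the $1$-seed, which adds only $F$ and moieties, and then the $0$-seed, which adds only $\overline F$ and further fresh moieties.

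After $\omega$ steps we have a countable $X$-system that extends the pullback and contains all finite and cofinite sets. It extends to a total one by Lemma \ref{l-fill}(2).
\end{proof}

\subsection*{Proof of Theorem \ref{t-sol}}

\begin{proof}
Consider terms built from variables $x_0,x_1,\dots$ by intersection, complementation $n$, and two unary symbols $f,g$. Given operations $f,g$ on $\Pow W$, a term is \emph{valid} if its value is always $W$. We read classical modal formulas as terms, with $f$ as the diamond. Let $E$ be the finite set consisting of Thomason's $\delta$ and of terms whose validity says that $f$ and $g$ are monotone and that $A\subseteq gfA$ and $fgA\subseteq A$ for all $A$.

These conditions make $f$ left adjoint to $g$. So $f$ preserves arbitrary unions, and it is the diamond of the relation given by $wRv$ iff $w\in f\{v\}$. Conversely, the diamond of any relation has a right adjoint. Also, a Kripke frame validates the same formulas as an infinite disjoint union of copies of it. Hence:
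\begin{quote}
$(*)$ If $\theta$ is valid, then $\theta^*$ is valid for all $W,f,g$ that validate $E$. If $\theta$ is not valid, then $\theta^*$ fails for some such $W,f,g$ with $W$ infinite.
\end{quote}

We evaluate terms by words, treating a set as a code for a stack of sets, in the manner familiar from calculi with pairing. Use the letters $f,g,n,l,r,a,b,c,d,m,z$, and a further letter $h'$ for each $h\in\{f,g,n,l,r\}$. Require for all $A$:
\begin{gather}
zA=\varnothing,\qquad aA=A\cap czA,\qquad bA=A\setminus czA,\qquad nA=\overline A,\label{q1}\\
laA=lA,\qquad rbA=rA,\qquad ldA=rdA=A,\label{q2}\\
lh'A=hlA,\qquad rh'A=rA,\label{q3}\\
lmA=lA\cap lrA,\qquad rmA=rrA.\label{q4}
\end{gather}

Suppose that a total system satisfies these equations, and put $K=c\varnothing$. Given $B_0,B_1\subseteq W$, let $A=(dB_0\cap K)\cup(dB_1\setminus K)$. Then $aA=adB_0$ and $bA=bdB_1$. By \eqref{q2}, $lA=B_0$ and $rA=B_1$. By iteration, every finite sequence of subsets of $W$ has the form $lA,lrA,\dots,lr^jA$ for some $A$.

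Let $t^\uparrow$ be the term $t$ with each $x_i$ replaced by $x_{i+1}$. Define words $w(t)$ by recursion on the number of operation symbols in $t$:
\[
w(x_i)=l'(r')^id,\qquad w(ht)=h'\,w(t)\ \ (h\in\{f,g,n\}),\qquad w(s\cap t)=m\,w(t^\uparrow)\,w(s).
\]
Write $t[A]$ for the value of $t$ under $x_i\mapsto lr^iA$. We claim that
\[
l\,w(t)A=t[A]\qquad\text{and}\qquad r\,w(t)A=A.
\]
For variables and unary symbols this follows directly from \eqref{q2} and \eqref{q3}. For $s\cap t$, put $A_1=w(s)A$ and $A_2=w(t^\uparrow)A_1$. By induction, $lA_1=s[A]$ and $rA_1=A$, and then $lA_2=t^\uparrow[A_1]=t[A]$ and $rA_2=A_1$. Now \eqref{q4} gives $lmA_2=t[A]\cap s[A]$ and $rmA_2=A$.

Consequently, on a frame whose negative operations satisfy \eqref{q1}--\eqref{q4}, a term $t$ is valid iff the formula $\neg\,l\,w(t)\,p$ is valid. Let $\Gamma$ consist of rejection clauses expressing \eqref{q1}--\eqref{q4}, together with the clauses $\neg\,l\,w(t)\,p$ for $t\in E$. By $(*)$, if $\theta$ is valid, then $\neg\,l\,w(\theta^*)\,p$ is valid on all frames of $\eclon+\Gamma$.

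If $\theta$ is not valid, take $W,f,g$ as in $(*)$. Choose $K\subseteq W$ with $|K|=|\overline K|=|W|$, and bijections $\lambda:\Pow K\to\Pow W$ and $\rho:\Pow\overline K\to\Pow W$. Let $c$ be constant with value $K$, define $z,a,b,n$ by \eqref{q1}, and put
\[
lA=\lambda(A\cap K),\qquad rA=\rho(A\setminus K).
\]
The first two equations of \eqref{q2} hold. Since $A\mapsto(lA,rA)$ is a bijection from $\Pow W$ onto $\Pow W\times\Pow W$, the remaining equations define $d$, $m$ and the maps $h'$. By Lemma \ref{l-banach}, all these maps arise from suitable operations $\Box^-,\Diamond^-$. With arbitrary positive operations we obtain a frame of $\eclon+\Gamma$ on which $\neg\,l\,w(\theta^*)\,p$ is not valid.

This is the required reduction. Since some $\theta$ is not valid, the logic has a frame. Finally, the valid sentences $\theta$ are not recursively enumerable, whereas the theorems of $\eclon+\Gamma$ are.
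\end{proof}

\end{document}
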